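# LeapSafe: A Sharp Threshold for Globally Optimal Safe Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that must never fail while learning appears to be confined to the safe region in which it starts. GoSafe enlarges this region by also varying the initial condition, but it is optimal only within the set that its own rules can reach. We determine what *any* learner can gain from varying the initial condition when the constraint is a Matérn Gaussian process. Let $\ell$ be the dimension of the initial condition, and let a policy be safe with prior probability $\ell^{-\alpha\ell}$. For every $\alpha>0$ and large $\ell$, the initial safe region is an isolated island, even in the joint space of policies and initial conditions. If $\alpha<1/4$, our algorithm LeapSafe nevertheless finds the global optimum without a failure. If $\alpha>1/4$, no learner can leave the island safely. Below the threshold, $\exp(\ell^{4\alpha+o(1)})$ experiments are necessary and sufficient to leave it. For constraints of bounded RKHS norm, we also determine, up to constants, the smallest safety margin at which global optimality can be guaranteed.

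## I. Introduction

Safe Bayesian optimization tunes a controller on hardware while avoiding every experiment that might violate a constraint. SafeOpt [1], [2] does this by growing a set of certified parameters around a safe seed. It therefore misses better policies that lie beyond an unsafe gap.

Baumann, Marco, Turchetta, and Trimpe address this problem with GoSafe [3]. They model safety as a function of both the policy and the initial condition, and they let the learner choose both. Regions that are separate in parameter space may then become connected, and further regions can be found by aborting experiments with a backup policy. The resulting guarantee is optimality within a reachable set. It leaves open when the true optimum can be found, and whether another algorithm could reach more.

We answer these questions for Matérn models, the family used in the experiments of [3]. We do not assume that an experiment can be aborted, so the results cover committed motions such as throws and jumps. The answer is not governed by connectivity. A suitable signed average over initial conditions removes the rough part of the constraint, and what remains can be extrapolated across unsafe territory. With $\ell$ adjustable coordinates, the range of this extrapolation is of order $\ell^{1/4}$ length scales. Global safe learning is possible when the next safe island lies within this range.

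**Contributions.** We propose LeapSafe and prove that it is safe and globally optimal whenever safe policies are more frequent than $\ell^{-(1/4-\eta)\ell}$ for some $\eta>0$. We prove that no learner can improve the constant $1/4$, and that the exponent in the cost of leaving the seed's island is optimal. If safe policies are only exponentially rare, this cost is polynomial in $\ell$, even where the seed is isolated. We then obtain matching minimax bounds under the RKHS-norm assumption of [3]. All results rest on a two-sided estimate of the prediction error outside an observed ball, uniformly in the dimension and the measurement budget.

**Related work.** GoSafeOpt [4] avoids exploring the initial condition because this scales poorly with the state dimension. It relies on backup policies collected along rollouts. Model-based methods prove optimality within a reachable set [5] or a connected set of safe policies [6], [7]. SOOPER [8] competes with the constrained optimum, given a fallback policy that is at least as safe as the optimum from every state. We assume neither connectivity nor a fallback.

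The closest work is that of Hübotter et al. [9]. They use kernel extrapolation for safe optimization and show that the posterior variance outside the sampled region converges to an *irreducible uncertainty*. Theorem 4 evaluates this quantity for Matérn kernels and balls.

Its qualitative ancestor is Lévy's discovery that Brownian motion indexed by a Hilbert space is determined by its values on a ball [10]; see also [11]. Boggio's Green function [12] suggested the scaling in Theorem 4, although the proof does not use it. The proofs use classical tools: Jackson-type kernels, polynomial extrapolation (cf. [13]), Maurey's sampling argument, and random projection [14]. To our knowledge, the threshold and the rates below are new.

## II. Problem Setting

Policy parameters $a$ range over the ball $\mathcal P\subset\mathbb R^d$ of radius $R\ge2$ around the origin. Initial conditions $x$ range over $\mathcal X=[-1,1]^\ell$. Distances are Euclidean and measured in kernel length scales. The nominal initial condition is $x=0$, and the seed policy is $a=0$.

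An experiment at $(a,x)$ *fails* if $g(a,x)<h$, where the constraint $g$ is unknown and $h\ge0$ is known. The experiment returns $g(a,x)$ and, if $x=0$, the reward $f(a)$. Both are corrupted by independent $\mathcal N(0,\sigma^2)$ noise. The reward is an arbitrary fixed function.

As in [3], we optimize over a finite set of candidates $\mathcal A\subset\mathcal P$ with $0\in\mathcal A$. A learner chooses experiments adaptively, possibly at random. It then recommends some $\hat a\in\mathcal A$, which counts as a final experiment at $(\hat a,0)$. The learner *succeeds* if no experiment fails and

$$f(\hat a)\ge f(a)-\epsilon\quad\text{for every }a\in\mathcal A\text{ with }g(a,0)\ge h+\epsilon .$$

No reachability condition enters this definition.

Let $\kappa$ be the Matérn correlation function of smoothness $\nu$. We consider the *joint* kernel $k(a,x)=\kappa(|(a,x)|)$ and the *product* kernel $k(a,x)=\kappa(|a|)\kappa(|x|)$. Under either prior, a given policy is safe with probability $p=\bar\Phi(h)$, where $\bar\Phi$ is the standard normal tail.

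**Assumption 1.** The constraint $g$ is a centered Gaussian process with one of these kernels, conditioned on $g(0,0)\ge h+\epsilon$. The quantities $d$, $\nu>1$, $\sigma>0$, and $\epsilon\in(0,1]$ are fixed. As $\ell\to\infty$,

$$\frac{\log(1/p)}{\ell\log\ell}\to\alpha\in[0,\infty),\qquad \log(R|\mathcal A|)=O(\ell\log\ell).$$

Under this assumption, "with high probability" means with probability tending to one, and $h^2/2=(\alpha+o(1))\,\ell\log\ell$.

## III. Preliminaries

We write $B_r$ for the closed ball of radius $r$ around the origin, $|\mu|$ for the total variation of a measure, and $\|\cdot\|$ for the root mean square of a random variable. The constants $c,C>0$ may change from line to line and never depend on $\ell$.

**Matérn kernels.** Let $\lambda$ have density proportional to $\lambda^{-\nu-1}e^{-\nu/\lambda}$. Let $\omega=\sqrt\lambda\,Z$, where $Z$ is an independent standard normal vector in $\mathbb R^m$. Then

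$$\kappa(|z|)=\mathbb E\,e^{-\lambda|z|^2/2}=\mathbb E\,e^{i\omega\cdot z}.$$

The density $w$ of $|\omega|$ is proportional to $u^{m-1}(2\nu+u^2)^{-\nu-m/2}$, so $u^{2\nu+1}w(u)$ is increasing. Conditioning on $Z$ gives, uniformly in $m$ and $t\ge1$,

$$c\,t^{-2\nu}\le\mathbb P(|\omega|\ge t\sqrt m)\le C\,t^{-2\nu}.\tag{1}$$

For the centered field with this covariance and $\hat\mu(\omega)=\int e^{i\omega\cdot z}\,d\mu(z)$, we have

$$\Big\|g(y)-\int g\,d\mu\Big\|=\|e^{i\omega\cdot y}-\hat\mu(\omega)\|.\tag{2}$$

This quantity also equals the largest value of $\phi(y)-\int\phi\,d\mu$ over the unit ball of the reproducing kernel Hilbert space (RKHS).

**Gaussian inequalities.** We use three standard facts [15]. Let $X$ be a centered Gaussian process with variance at most $v$ and with covering numbers $\mathcal N(u)$ in the metric $\|X_s-X_t\|$.

- Dudley: $\mathbb E\sup X\le C\int_0^{\sqrt v}\sqrt{\log\mathcal N(u)}\,du$.
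- Borell–TIS: $\mathbb P(\sup X\ge\mathbb E\sup X+t)\le e^{-t^2/(2v)}$.
- Slepian: raising correlations while keeping variances fixed can only raise $\mathbb P(\max X\le t)$.

## IV. Safe Optimization Across Unsafe Gaps

### A. Optimization Framework

LeapSafe reserves a small fraction of the coordinates of $x$ as *filter coordinates* and moves in the remaining *travel coordinates*. Its basic operation is a *survey*. This is a fixed pattern of experiments in a small safe ball, from which $g(a,\cdot)$ is predicted on a much larger ball of travel coordinates.

The algorithm uses two finite sets of initial conditions. The *far set* $Y$ is large enough to contain a very safe point for every policy on its route. The *near set* $Y'$ is a fine net of a small ball around the nominal state.

Fix a polygonal path that starts at the seed and has the candidates as its vertices. Let $\Lambda\le2R|\mathcal A|$ be its length. For a grid of candidates with unit spacing, one can take $\Lambda=O(|\mathcal A|)$. We divide the path into closely spaced waypoints that include all candidates.

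- **L1 (climb).** Estimate $\nabla_xg$ at the seed and move uphill to a point $c\in Y'$. This creates room for the first survey.
- **L2 (leap).** At the next waypoint $a$, survey around $(a,c)$. Replace $c$ by the point of $Y$ with the highest prediction. The states in between are never visited.
- **L3 (land).** If $a$ is a candidate, take the point of $Y'$ with the highest prediction. If that point is certified as safe, approach $x=0$ from it in short steps. Accept $a$ on arrival, and reject it if the measured margin becomes too small.

```
Algorithm 1: LeapSafe
  accept the seed; obtain c from L1
  for each waypoint a along the path:
      survey around (a, c) and update c        (L2)
      if a is a candidate: try to land         (L3)
  return the accepted candidate with the best measured reward
```

Appendix C specifies all parameters.

### B. Theoretical Guarantees

We state the results with outlines of their proofs. The appendix contains the complete arguments.

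**Theorem 1.** *Under Assumption 1 with $\alpha<1/4$, LeapSafe succeeds with high probability and uses at most*

$$(\Lambda+|\mathcal A|)\exp\big(\ell^{4\alpha+o(1)}\big)$$

*experiments. If $\log(R|\mathcal A|/p)=O(\ell)$, it uses at most $(\Lambda+|\mathcal A|)\,\ell^{O(1)}$ experiments.*

*Proof outline.* Every waypoint has a very safe initial condition within distance $\rho=\ell^{\alpha+o(1)}$ of the nominal one. A survey reaches that far with $\rho^4\ell^{o(1)}$ filter coordinates, and these are available when $\alpha<1/4$. Landing at the optimum works because the gradient in $x$ is independent of the values at $x=0$.

Let $U=\{(a,x):|a|\le1,\ |x|\le1\}$. We say that a learner *escapes* if it performs an experiment outside $U$ and the first such experiment does not fail.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) There is a constant $C$ such that, if $p\le e^{-C\ell}$, then with high probability the component of the seed in $\{g\ge h\}$ lies inside $U$.*

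*(b) If $\alpha>1/4$, every learner escapes with probability $o(1)$, even with unlimited noise-free experiments.*

*(c) If $0<\vartheta<4\alpha$, every learner with at most $\exp(\ell^{\vartheta})$ experiments escapes with probability $o(1)$.*

*Proof outline.* Outside $U$, there is no safe point within distance $\ell^{\alpha-o(1)}$. At larger distances, the data from $U$ explain a vanishing fraction of the variance, which is too little to locate a safe point.

**Corollary 1.** *Let Assumption 1 hold, and suppose that $\mathcal A$ contains $\ell^{\alpha_1\ell}$ candidates at mutual distance at least one, for some $\alpha_1>\alpha$. If $\alpha<1/4$, LeapSafe succeeds with high probability for every reward. If $\alpha>1/4$, there is a reward for which every learner succeeds with probability $o(1)$.*

The next result does not use a prior.

**Theorem 3.** *Take the joint kernel with any $\nu>0$, and let $h=0$, $r\le1/2$, and $R\ge56$. Consider all rewards and all constraints with $\|g\|_k\le B$ and $g\ge0$ on $B_r\subset\mathbb R^{d+\ell}$. Put*

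$$\epsilon_T=B\,\min\Big\{1,\ \frac{R^2}{r\sqrt{\min\{d+\ell,\ \log T\}}}\Big\}^{\nu}.$$

*There are constants $c,C$, depending only on $\nu$, such that the following holds for all $T\ge T_0(\nu,r,B,\sigma,\delta,|\mathcal A|)$.*

*(a) If $\epsilon\ge C\epsilon_T$, some learner with $T$ experiments succeeds on every instance with probability at least $1-\delta$.*

*(b) If $\epsilon\le c\,\epsilon_T$ and some candidate has $|a|=R$, no learner with $T$ experiments succeeds on every instance with probability at least $2/3$. This includes $T=\infty$.*

*Proof outline.* For (a), predict every candidate from inside the seed ball. For (b), duality gives a function that is almost zero near the seed and large at a distant candidate.

All three theorems rest on the following estimate and the constructions behind it.

**Theorem 4 (prediction range).** *Let $g$ be the isotropic Matérn field on $\mathbb R^D$ with $\nu>0$. Let $|y|=\rho\ge\max\{1,56r\}$ and $M\in[e,\infty]$. Let $s$ be the infimum of (2) over finite measures $\mu$ on $B_r$ with $|\mu|\le M$, and put*

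$$D_*=\min\{D,\log M\},\qquad q=\frac{\rho^2}{r\sqrt{D_*}}.$$

*Then, with constants depending only on $\nu$,*

$$c\,\min\{1,q\}^\nu\le s\le C\min\{1,q\}^\nu .$$

*The upper bound also holds for every target with $|y|\le\rho$. For fixed $r$, we have $s\to1$ as $q\to\infty$, uniformly in $D$ and $M$.*

Complex measures give the same value of $s$, since taking real parts increases neither the error nor the total variation. The budget $M$ controls how much a predictor amplifies noise. In effect, $T$ noisy experiments can exploit only about $\log T$ dimensions.

### C. Practical Considerations

**Cost.** The theorems count experiments. As written, maximizing the prediction over $Y$ takes time at least exponential in $\ell$. Our constants are also far too large for present hardware.

**Model dependence.** Leaps rely on the kernel being correct. Theorem 3 shows that a norm bound for the joint kernel becomes a stronger assumption as $\ell$ grows. We treat a single constraint.

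**Backup policies.** On systems where an experiment can be aborted, monitoring supplies information that our model does not. GoSafe may then reach regions that Theorem 2 excludes. The next section shows that this cannot be guaranteed for general Lipschitz systems.

## V. Example

We report no hardware experiments. Instead, we realize the model of Assumption 1 as an idealized throw. Let $\psi$ be a smooth probability density supported in $[0,1]$, and consider

$$\dot\tau=1,\qquad \dot x=0,\qquad \dot v=\psi(\tau)\,u,\qquad \dot y=\psi(\tau-1)\,\big(g(v,x)-h-1\big).$$

The input is $u\in\mathcal P$, and the state constraint is $y\ge0$. The learner sets $x(0)$, while $\tau(0)=0$, $v(0)=0$, and $y(0)=1$ are fixed.

The policy $u\equiv a$ is safe exactly when $g(a,x)\ge h$. Any other input also fixes some $v(1)\in\mathcal P$ before the state reveals anything about $g$. A monitored experiment with arbitrary switching is therefore a single noise-free evaluation of $g$. Theorem 2(b) thus applies to all learners on this system, including those with backup policies, while LeapSafe succeeds for $\alpha<1/4$.

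## VI. Conclusions

Varying the initial condition, as GoSafe proposed, does more than connect safe regions. Under Matérn models, it lets a learner certify points beyond unsafe gaps, up to a distance of order $\ell^{1/4}$. Exploration along safe paths is trapped once $p\le e^{-C\ell}$, whereas global learning without failures remains possible down to $p=\ell^{-(1/4+o(1))\ell}$ and no further. Whether leaps can also be computed efficiently remains open.

## Appendix

We prove Theorem 4 first. In Appendices A and B, $g$ is the isotropic Matérn field, and constants depend only on $\nu$.

### A. Extended Proof of Theorem 4: Upper Bound

We begin with a filter that acts on $m$ coordinates and makes the field smooth in all the others.

**Lemma 1.** *Let $\rho\ge\max\{1,r\}$ and $m<D$, and suppose that $q_m:=\rho^2/(r\sqrt m)\le10^{-3}$. Put $n=\lfloor10^{-6}r^2m/\rho^2\rfloor$. There is a signed measure $\varphi$ on $B_{r/2}\subset\mathbb R^m$ with $|\varphi|\le e^{Cm}$ such that*

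$$\tilde g(z)=\int g(z,x)\,d\varphi(x),\qquad z\in\mathbb R^{D-m},$$

*satisfies, for every $z$ and every unit vector $v$,*

$$\|\tilde g(z)-g(z,0)\|\le Cq_m^\nu,\qquad\|\partial_v^n\tilde g(z)\|\le n!\,(2\rho)^{-n}.$$

*Moreover, $2^{-n}\le Cq_m^\nu$.*

*Proof.* Since $r^2m/\rho^2=\rho^2/q_m^2$, we have $1\le n\le m/4$ and $n\ge c/q_m^2$. This gives the last claim.

For $j\ge1$, let $S_j$ have density proportional to $(\sin t/t)^{2j}$. Its characteristic function is supported in $[-2j,2j]$. As $\sin t/t\ge1-t/\pi$ on $[0,\pi]$,

$$\mathbb P(|S_j|\ge t)\le\frac{t^{1-2j}/(2j-1)}{\pi/(2j+1)}\le t^{-j}\qquad(t\ge1).$$

Put $K_j=16ej/r$ and $W_j(u)=\mathbb P(|u+(8j/r)S_j|\le K_j)$. Then $0\le W_j\le1$, and the tail bound gives

$$1-W_j(u)\le e^{-j}\quad(0\le u\le K_j/2),\qquad u^jW_j(u)\le(2K_j)^j\quad(u\ge0).\tag{3}$$

The function $W=W_nW_m$ is a superposition of the functions $\cos(tu)$ with $|t|\le r/2$. By finite propagation speed for the wave equation, $\cos(t|\omega|)$ is the Fourier transform of a distribution supported in $B_{|t|}$. Hence $W(|\omega|)=\hat\varphi(\omega)$ for a real distribution $\varphi$ supported in $B_{r/2}$.

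By (3) with $j=m$, we have $\int W(|\omega|)^2d\omega\le2\operatorname{vol}(B_{2K_m})$. Thus $\varphi$ is a square-integrable function. Plancherel's theorem and Cauchy–Schwarz give

$$|\varphi|^2\le2\operatorname{vol}(B_{r/2})\operatorname{vol}(B_{2K_m})\le C^m,$$

where we used $\operatorname{vol}(B_t)\le(2\pi e\,t^2/m)^{m/2}$.

Since $K_n\ge c\sqrt m/q_m$, (1) and (3) yield

$$\|\tilde g(z)-g(z,0)\|=\|1-W(|\omega|)\|\le2e^{-n}+\mathbb P(|\omega|>K_n/2)^{1/2}\le Cq_m^\nu.$$

Finally, the frequency in direction $v$ is $\sqrt\lambda Z_0$, and the frequency in the filter coordinates is $\sqrt\lambda Z$, with $Z_0$ and $Z$ independent. Applying (3) with $j=n$ cancels $\lambda$:

$$\|\partial_v^n\tilde g\|^2\le(2K_n)^{2n}\,\mathbb EZ_0^{2n}\;\mathbb E|Z|^{-2n}\le(2K_n)^{2n}\,n^n\,(2/m)^n .$$

With $n!\ge(n/e)^n$, we obtain $\|\partial_v^n\tilde g\|/n!\le(32e^2\sqrt{2n/m}/r)^n\le(2\rho)^{-n}$. ∎

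**The upper bound.** If $q\ge c$, take $\mu=0$. Otherwise $D_*\ge q^{-2}$ is large. Apply Lemma 1 with $m=\lfloor c_1D_*\rfloor$ directions orthogonal to $y$, where $c_1$ is a small constant.

Extrapolate $\tilde g$ to $y$ by Lagrange interpolation at the nodes $jr/(2n)$, $0\le j<n$, on the ray through $y$. The integral form of the interpolation remainder bounds the error by $\rho^n(2\rho)^{-n}=2^{-n}$. The absolute values of the weights sum to at most

$$\frac{(4n\rho/r)^{n-1}}{(n-1)!}\le e^{4n\rho/r}\le e^m.$$

The resulting measure is supported in $B_r$, has total variation at most $e^{Cm}\le M$, and has error at most $Cq^\nu$. ∎

A survey must predict many targets from the same experiments.

**Lemma 2.** *In the setting of Lemma 1, there is a fixed design of at most $(1+\sigma^2)e^{Cm}D^{Cn^2}$ noisy measurements in $B_r$ with the following property. Every $g(y,0)$ with $|y|\le\rho$ has a linear predictor from these measurements with root mean square error at most $Cq_m^\nu$.*

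*Proof.* The Taylor polynomial $P$ of $\tilde g$ of degree $n-1$ satisfies $\|\tilde g(z)-P(z)\|\le(|z|/2\rho)^n$. Polynomials of this degree form a space of dimension $J\le D^n$.

Choose $z_1,\dots,z_J\in B_\rho$ to maximize the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials satisfy $|l_i|\le1$ on $B_\rho$. Chebyshev's growth bound on lines through the origin then gives $|l_i(y/t)|\le(2/t)^{n-1}$ for $|y|\le\rho$ and $0<t\le1$. Since $P(y)=\sum_il_i(y/t)P(tz_i)$,

$$\Big\|\tilde g(y)-\sum_il_i(y/t)\,\tilde g(tz_i)\Big\|\le2^{-n}+Jt .$$

Take $t=\min\{q_m^\nu/J,\ r/(2\rho)\}$. Both $q_m$ and $r/\rho$ are at least $D^{-1/2}$, so $1/t\le D^{Cn}$.

It remains to estimate each $\tilde g(tz_i)$ with error $q_m^\nu(t/2)^n/J$. Draw $T$ points from the normalized variation measure of $\varphi$, and average the corresponding measurements with weights $\pm|\varphi|$. The mean square error is at most $(1+\sigma^2)|\varphi|^2/T$, and some fixed choice of the points does at least as well. This gives the stated size. ∎

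### B. Extended Proof of Theorem 4: Lower Bounds

At high frequencies, a distant point excites spherical harmonics of higher degree than a measure on $B_r$ can reproduce. The next lemma makes this precise.

**Lemma 3.** *Work in $\mathbb R^m$ with $m\ge2$. Let $|y|=\rho\ge14r$ and $u_0\ge\max\{28rm/\rho^2,\ (\nu+1)/r\}$. Write $\|F\|_0=\|F(\omega)\mathbf 1_{|\omega|\ge u_0}\|$ and $P_0=\mathbb P(|\omega|\ge u_0)$. Every finite measure $\mu$ on $B_r$ satisfies*

$$\|e^{i\omega\cdot y}-\hat\mu\|_0\ge\sqrt{P_0}\,\Big(1-\frac{12}{m^2}-\frac{4m}{u_0^2\rho^2}-2e^{-ru_0/2}\Big).$$

*Proof.* Write $\omega=u\theta$, where $\theta$ is uniform on the unit sphere. Put $\Psi=e^{i\omega\cdot y}$ and $F=\hat\mu$. Let $Q$ be the orthogonal projection that keeps, at each radius $u\ge u_0$, the spherical harmonics of degree $n\ge6ru+\nu+1$, and discards everything else.

*Step 1: $Q$ keeps most of $\Psi$.* Let $y$ point along the first axis, and put $b=u\rho$. The spherical Laplacian satisfies

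$$-\Delta\Psi=\big[b^2(1-\theta_1^2)+ib(m-1)\theta_1\big]\Psi .$$

Hence $\mathbb E_\theta|(-\Delta-b^2)\Psi|^2\le3b^4/m^2+b^2m$. A discarded degree at radius $u\ge u_0$ has $n\le7ru$, so its eigenvalue obeys

$$n(n+m-2)\le49r^2u^2+7rum\le b^2/2.$$

The discarded degrees therefore carry at most $12/m^2+4m/b^2$ of the squared norm of $\Psi$ on this sphere. With $\zeta=12/m^2+4m/(u_0\rho)^2$, we get $\|Q\Psi\|\ge\sqrt{P_0}\,(1-\zeta)$.

*Step 2: $Q$ removes most of $F$.* Let $Y$ belong to a real orthonormal basis of spherical harmonics and have degree $n\ge1$. Put $F_Y(u)=\mathbb E_\theta[F(u\theta)Y(\theta)]$. This function is entire and bounded by $|\mu|e^{r|\operatorname{Im}u|}$.

A homogeneous polynomial of degree $j$ is orthogonal to $Y$ unless $j\ge n$ and $j-n$ is even. Hence $F_Y(u)=u^nG(u^2)$ for an entire function $G$.

For $K>0$, the function $H(v)=G(v^2+K^2)$ has exponential type at most $r$ and is square integrable on $\mathbb R$. By the Paley–Wiener theorem [16, Thm. 19.3], its Fourier transform is supported in $[-r,r]$. Cauchy–Schwarz then gives $|H(it)|^2\le\frac r\pi e^{2r|t|}\int_{\mathbb R}|H|^2$. For $0<u\le K$, taking $t=\sqrt{K^2-u^2}$ yields

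$$|G(u^2)|^2\le\frac{2r}\pi e^{2rK}\int_K^\infty|G(t^2)|^2\frac{t\,dt}{\sqrt{t^2-K^2}} .$$

We average over $K\in[eu,2eu]$, use $\int_0^t(t^2-K^2)^{-1/2}dK=\pi/2$, and multiply by $u^{2n}$:

$$|F_Y(u)|^2\le re^{4eru}\int_{eu}^\infty|F_Y(t)|^2(u/t)^{2n-1}dt .$$

For $t\ge u$ we have $w(u)\le(t/u)^{2\nu+1}w(t)$. If $u\ge u_0$ and $n\ge6ru+\nu+1$, it follows that

$$|F_Y(u)|^2w(u)\le re^{4eru-2(n-\nu-1)}\int_{u_0}^\infty|F_Y|^2w\le re^{-ru}\int_{u_0}^\infty|F_Y|^2w .$$

Summing over $Y$ and integrating over $u\ge u_0$ gives $\|QF\|\le\tau\|F\|_0$, where $\tau=e^{-ru_0/2}$.

*Step 3: conclusion.* Let $E=\|\Psi-F\|_0$. The two steps give $\sqrt{P_0}(1-\zeta)\le E+\tau(E+\sqrt{P_0})$. Thus $E\ge\sqrt{P_0}(1-\zeta-2\tau)$. ∎

**Reduction to dimension $m$.** Choose an integer $m\ge4D_*$ and a number $\xi$ with

$$\xi\ge224\,r\sqrt m/\rho^2,\qquad r\xi\sqrt m\ge\nu+1.$$

Put $u_0=\xi\sqrt m$, and let $P_0$ refer to dimension $m$. Let $V=\chi^2_m/m$ be a normalized chi-squared variable, and put $\Gamma=\max\{1,\ \mathbb E[V^\nu e^{\nu(1-V)_+/\xi^2}]\}$. We claim that

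$$s\ge\sqrt{\frac{1-2e^{-m/4}}{\Gamma}}\;\Big[\sqrt{P_0}\Big(1-\frac{12}{m^2}-\frac{16}{\xi^2\rho^2}-2e^{-r\xi\sqrt m}\Big)-e^{-m/4}\Big].\tag{4}$$

If $D\le m$, embed $\mathbb R^D$ in $\mathbb R^m$ and apply Lemma 3 with radius $2r$.

Otherwise $\log M\le m/4$. Let $\Pi$ be an $m\times D$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $\omega'$ be an independent Matérn frequency in $\mathbb R^m$. Given $\omega'$, the vector $\Pi^{\mathsf T}\omega'$ is centered normal with covariance $\lambda'I$, where $\lambda'=|\omega'|^2/m$ is distributed as $\lambda V$.

The ratio of the density of $\lambda'$ to that of $\lambda$ at $t$ equals $\mathbb E[V^\nu e^{\nu(1-V)/t}]$. For $t\ge\xi^2$, this is at most $\Gamma$. Therefore

$$\|e^{i\omega\cdot y}-\hat\mu\|^2\ge\Gamma^{-1}\,\mathbb E_\Pi\big\|e^{i\omega'\cdot\Pi y}-\widehat{\Pi\mu}(\omega')\big\|_0^2,$$

where $\Pi\mu$ is the image of $\mu$ under $\Pi$.

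Chernoff's bound gives $\mathbb P(V>4)\le e^{-0.8m}$ and $\mathbb P(V<1/4)\le e^{-0.3m}$. By Markov's inequality, with probability at least $1-2e^{-m/4}$ we have $|\Pi y|\ge\rho/2$, and $\Pi\mu$ has total variation at most $e^{-m/4}$ outside $B_{2r}$. We discard that part and apply Lemma 3 with radius $2r$. This proves (4).

**The lower bound.** Take $m=\lceil A\max\{D_*,\rho^4/r^2\}\rceil$ and $\xi=224\,r\sqrt m/\rho^2$, where $A$ is a large constant. Then $m$, $\xi$, and $r\sqrt m$ are all at least $\sqrt A$, so the round bracket in (4) is at least $1/2$. Also $\Gamma\le C$, because $\xi\ge1$.

By (1), $\sqrt{P_0}\ge c\,\xi^{-\nu}$. Since $\xi\le4\sqrt m$, this dominates $e^{-m/4}$. As $\xi\le C/\min\{1,q\}$, we obtain $s\ge c\min\{1,q\}^\nu$.

**The limit.** Fix $r$ and $\xi$, let $q\to\infty$, and take $m=\lceil qD_*\rceil$. Then $m\to\infty$, $\rho\to\infty$, $r\sqrt m/\rho^2\to0$, and $\Gamma\to1$. By (4), $\liminf s\ge\mathbb P(\lambda\ge\xi^2)^{1/2}$. Letting $\xi\to0$ completes the proof of Theorem 4. ∎

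### C. Extended Proof of Theorem 1

From here on, $D=d+\ell$. Put

$$N=\ell+\log(R|\mathcal A|/p),\qquad \Theta=N/\ell.$$

Then $1\le\Theta=O(\log\ell)$ and $h^2\le2N$. The seed event has prior probability at least $\bar\Phi(h+1)\ge e^{-3N}$ for large $\ell$. Hence an event of prior probability $O(e^{-4N})$ is still *negligible*, that is, of probability $o(1)$, after conditioning.

The next two lemmas concern the unconditioned prior. Fix $\beta\in(0,1]$ with $1+\beta<\nu$.

**Lemma 4.** *Let $V\subset\mathbb R^D$ be a ball of radius two, and let $b\in(0,1]$ and $t\ge D$. Then $\mathbb E\sup_Vg\le C\sqrt D$. With probability at least $1-2e^{-t}$, all $z,z'\in V$ with $|z-z'|\le b$ satisfy*

$$|\nabla g(z)|\le C\sqrt t,\qquad|\nabla g(z)-\nabla g(z')|\le Cb^{\beta/2}\sqrt t .$$

*Proof.* For both kernels, the frequency vector satisfies $\mathbb E|\omega\cdot v|^{2+2\beta}\le C$ for all unit vectors $v$. By Hölder's inequality,

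$$\|g(z)-g(z')\|\le C|z-z'|,\qquad\|\partial_vg(z)-\partial_vg(z')\|\le C|z-z'|^\beta.$$

Consider the three processes $g(z)$, $\partial_vg(z)$, and $\partial_vg(z)-\partial_vg(z')$, indexed by $z$, $z'$, and $v$. Each has covering numbers at most $(C/u)^{CD}$. Their variances are at most $1$, $C$, and $Cb^{2\beta}$, respectively. The inequalities of Dudley and Borell–TIS give the claims. ∎

**Lemma 5.** *For every $K\ge1$ there is a constant $C$ with the following property for large $\ell$. Among any $\exp(h^2/2+C\ell\sqrt\Theta)$ fixed points at mutual distance at least $C\Theta$, one has $g\ge h+\sqrt\ell$, except with probability $2e^{-KN}$.*

*Proof.* Since $\kappa(t)=O(1/t)$, we can make all correlations at most $\varrho=1/(2K\Theta)$. By Slepian's inequality, it suffices to consider the variables $\sqrt\varrho\,Z_0+\sqrt{1-\varrho}\,Z_i$ with independent standard normal $Z_i$.

First, $\mathbb P(\sqrt\varrho Z_0\le-\sqrt\ell)\le e^{-KN}$. Next, the level $t=(h+2\sqrt\ell)/\sqrt{1-\varrho}$ satisfies $t^2\le h^2+O(\ell\sqrt\Theta)$. For large $C$, the number of points times $\bar\Phi(t)$ is therefore at least $e^\ell$. Hence $\mathbb P(\max_{i\ge1}Z_i<t)\le\exp(-e^\ell)\le e^{-KN}$. ∎

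**Parameters.** Reserve $\lceil\ell/\log\ell\rceil$ filter coordinates. They are zero except during surveys. This leaves $\ell'=(1-o(1))\ell$ travel coordinates.

1. *Far set.* Apply Lemma 5 with $K=7$. A maximal $\Delta$-separated subset of the cube $[-\rho/\sqrt{\ell'},\rho/\sqrt{\ell'}]^{\ell'}$ has at least $(\rho/3\Delta)^{\ell'}$ points, by comparison of volumes. The cube therefore contains a set $Y$ of the required size and separation, with $\rho=\ell^{\alpha+o(1)}$ and $1\le\rho\le e^{O(\Theta)}$. Also $|Y|=e^{O(N)}$.

2. *Regularity.* The set $\mathcal P\times B_{\rho+1}$ is covered by $e^{O(N)}$ unit balls. By Lemma 4, there are a constant $L\ge1$ and a radius $b=c\,\Theta^{-1/\beta}\le1/4$ such that, outside a negligible event,

$$|\nabla g|\le L\sqrt N,\qquad|\nabla g(z)-\nabla g(z')|\le\sqrt\ell/100\quad\text{for }|z-z'|\le b\tag{5}$$

   on this set.

3. *Near set and waypoints.* Put $\chi=b\sqrt\ell/100$ and $r=\chi/(2L\sqrt N)$. Let $Y'\subset B_b$ be an $r$-net of $B_b$ in the travel coordinates, with at most $(3b/r)^\ell=e^{O(N)}$ points. Space the waypoints at most $r$ apart. There are at most $e^{2N}$ of them. By Lemma 5, outside a negligible event,

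$$\max_{y\in Y}g(a,y)\ge h+\sqrt\ell\quad\text{at every waypoint }a.\tag{6}$$

4. *Surveys.* Under both kernels, $g(a,\cdot)$ is an isotropic Matérn field. Apply Lemma 2 to it, centered at $c\in Y\cup Y'$, with radius $r$ and range $2\rho$. Require a root mean square error of at most $\chi/(C\sqrt N)$. Both this accuracy and $r$ are at least $c\,\Theta^{-C}$. It therefore suffices to take

$$m\le C\rho^4\Theta^C,\qquad n\le C\rho^2\Theta^C.\tag{7}$$

   Since $\alpha<1/4$, there are enough filter coordinates.

Draw the measurement noise in advance for every pair of a waypoint and a center. Under the prior, each of the $e^{O(N)}$ possible prediction errors is then a centered Gaussian variable. Outside a negligible event, all of them are at most $\chi$ in absolute value. This also covers adaptively chosen centers.

All experiments lie in $\mathcal P\times\mathcal X$, because $\rho/\sqrt{\ell'}\to0$ and $r\le b\le1/4$.

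**Two gradients.** Let $a^*$ maximize $f$ among the candidates with $g(a,0)\ge h+\epsilon$, with ties broken in a fixed order. Let $\gamma(a)$ be the gradient of $g(a,\cdot)$ at $0$ in the travel coordinates.

Since $\nabla_xk(a,0)=0$ for all $a$, the process $\gamma$ is independent of $g(\cdot,0)$. Both the seed event and $a^*$ are determined by $g(\cdot,0)$. After conditioning, $\gamma(0)$ and $\gamma(a^*)$ are therefore still centered normal with covariance $\frac{\nu}{\nu-1}I$. With high probability, both have norm at least $\sqrt\ell/2$.

**Stage L1.** Estimate $\gamma(0)$ by finite differences along the coordinate axes, with step $\ell^{-4/\beta}$. By (5) and the seed margin, these experiments are safe. By Lemma 4 at this scale, the bias in every coordinate is $o(1)$. After $\ell^{O(1)}$ repetitions, the estimate satisfies $|\hat\gamma-\gamma(0)|\le\sqrt\ell/100$ with high probability.

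By (5), $g(0,\cdot)$ then grows at rate at least $0.47\sqrt\ell$ in the direction of $\hat\gamma$ over a distance $b$. Let $c\in Y'$ be closest to the endpoint. Then $g(0,c)\ge h+46\chi$.

**Stage L2.** We maintain the invariant $g(a,c)\ge h+2\chi$. The survey at the next waypoint $a'$ stays within distance $2r$ of $(a,c)$, so it is safe by (5). By (6), the predicted maximizer $c'\in Y$ satisfies

$$g(a',c')\ge h+\sqrt\ell-2\chi\ge h+2\chi.$$

**Stage L3.** At a candidate $a$, let $y$ be the predicted maximizer in $Y'$. Reject $a$ if its prediction is below $h+\chi$. Otherwise $(a,y)$ is safe, and we move from $y$ to $0$ in steps of length at most $\epsilon/(2L\sqrt N)$.

Before each step, estimate $g$ at the current point to within $\epsilon/4$. With $O(N)$ repetitions each, all these estimates are accurate simultaneously with high probability. Reject $a$ if an estimate is below $h+3\epsilon/4$. Otherwise the true value is at least $h+\epsilon/2$, and the next point is safe by (5). Thus no experiment fails, and every accepted candidate is safe.

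It remains to show that $a^*$ is accepted, which is immediate if it is the seed. Otherwise, by (5), moving a distance $b$ along $\gamma(a^*)$ raises $g$ by at least $49\chi$. The net loses at most $\chi$, and the prediction errors lose at most $2\chi$. Hence

$$g(a^*,y)\ge g(a^*,0)+46\chi,$$

and the first test is passed.

On $[0,1]$, the derivative of $t\mapsto g(a^*,ty)$ has mean at least $46\chi$. By (5), it varies by at most $\chi$, so it is positive. Therefore $g\ge h+\epsilon$ along the whole segment, and $a^*$ is accepted. Measuring the reward of every accepted candidate to within $\epsilon/2$ now gives success.

**Number of experiments.** There are at most $\Lambda/r+|\mathcal A|$ surveys. By Lemma 2 and (7), each uses $\exp(\ell^{4\alpha+o(1)})$ experiments. All other steps use $\ell^{O(1)}$ experiments per candidate. If $\Theta=O(1)$, then $\rho$, $1/r$, $m$, and $n$ are bounded, and a survey uses $\ell^{O(1)}$ experiments. ∎

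### D. Extended Proof of Theorem 2 and Corollary 1

**Nearby points are unsafe.** Write $g=g(0)k+g^\perp$. The residual $g^\perp$ is independent of $g(0)$, so conditioning on the seed does not change its law. In all three parts, $h\to\infty$, and hence $g(0)\le h+2$ with high probability after conditioning.

For $t\ge1$, cover $B_t$ by $(3t)^D$ unit balls. Lemma 4 and Borell–TIS show that, with high probability,

$$\sup_{B_t}g^\perp\le\sqrt{2D\log(3t)}+C\sqrt D.\tag{8}$$

Outside the interior of $U$, we have $k\le\kappa(1)<1$. On the boundary of $U$, this gives $g\le\kappa(1)(h+2)+C\sqrt D$. This is less than $h$ once $h\ge C'\sqrt\ell$, which proves (a).

For (b), choose $\alpha'\in(1/4,\alpha)$. For (c), choose $\alpha'\in(\vartheta/4,\alpha)$. Put $\rho=\ell^{\alpha'}$.

On $B_{\log\ell}\setminus U$, (8) gives $g\le(\kappa(1)+o(1))h$. On $B_\rho\setminus B_{\log\ell}$, we have $k=o(1)$, so (8) gives $g\le(\sqrt{\alpha'/\alpha}+o(1))h$. With high probability, $B_\rho\setminus U$ therefore contains no safe point.

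**Distant safe points cannot be located.** Let $\mathcal Z$ be a $(1/\ell)$-net of $\{z\in\mathcal P\times\mathcal X:|z|\ge\rho\}$, consisting of $\ell^{O(\ell)}$ points of that set. By Lemma 4, with high probability $g$ is $O(\sqrt{\ell\log\ell})$-Lipschitz on $\mathcal P\times\mathcal X$. The net point nearest to any distant safe point then has $g\ge h-1$.

Run the learner under the unconditioned prior, and stop just before its first experiment outside $U$. Include the exact value $g(0)$ in the data. Let $\hat g_t(z)$ and $\sigma_t^2(z)$ be the posterior mean and variance after $t$ experiments.

For any design, $\sigma_t^2(z)$ is the mean square error of a linear predictor with weights $c_0,\dots,c_t$ at points of $U\subset B_2$. Here $c_0$ is the weight on $g(0)$. In case (c), the noise contributes $\sigma^2\sum_{j\ge1}c_j^2$ to this error, which is at most one. Hence

$$\sum_{j\ge1}|c_j|\le\sqrt t/\sigma,\qquad |c_0|\le2+\sum_{j\ge1}|c_j|.$$

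We may therefore take $\log M=O(\ell^\vartheta)$ in case (c). In case (b), we take $M=\infty$. In both cases, $\rho^4/\min\{D,\log M\}\to\infty$.

For the joint kernel, Theorem 4 now gives a deterministic $v=o(1)$ such that

$$\sigma_t^2(z)\ge1-v\quad\text{for all }z\in\mathcal Z,\text{ all }t,\text{ and all designs}.\tag{9}$$

For the product kernel, one of the two blocks of $z=(a,x)$ has norm at least $\rho/2$. Condition on the frequency of the other block in (2). What remains is the prediction error of a complex measure on a unit ball, with total variation at most $M$. Theorem 4 again gives (9).

The process $\hat g_t(z)$ is a martingale that starts at zero and has conditionally Gaussian increments. By (9), their conditional variances sum to at most $v$. The exponential maximal inequality yields

$$\mathbb P\Big(\sup_t\hat g_t(z)\ge h/2\Big)\le e^{-h^2/(8v)}.$$

Since $v\to0$ and $h^2\ge c\,\ell\log\ell$, this bound remains $o(1)$ after a union bound over $\mathcal Z$ and conditioning on the seed.

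Because the data contain $g(0)$, that conditioning does not change the posterior. If the learner leaves $U$ for a distant point, the nearest net point thus has $g\ge h-1$ with probability at most $\bar\Phi(h/2-1)+o(1)=o(1)$. This proves (b) and (c). ∎

**Corollary 1.** The first claim is Theorem 1. For the second, remove the candidates with $|a|\le1$ from the separated family, and thin the rest to mutual distance $C\Theta$. Since $d$ is fixed, this loses only a factor polylogarithmic in $\ell$.

By Lemma 5 with $K=4$, with high probability one of the remaining candidates has $g(a,0)\ge h+\epsilon$. Let $f(a)=2\epsilon$ for $|a|>1$ and $f(a)=0$ otherwise. Success then requires an escape, and Theorem 2(b) applies. ∎

### E. Extended Proof of Theorem 3

We use throughout that $\epsilon_T\ge B(\log T)^{-\nu/2}$.

**Part (a).** For each candidate $a$, Theorem 4 with $\rho=R$ and $M=T^{1/4}$ provides a measure $\mu$ on $B_r$ such that

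$$\Big|g(a,0)-\int g\,d\mu\Big|\le C'\epsilon_T\le\epsilon/4$$

whenever $\|g\|_k\le B$.

Estimate the integral from $\lfloor T/(3|\mathcal A|)\rfloor$ experiments drawn from the normalized variation measure of $\mu$. These experiments lie in $B_r$ and are safe. Each weighted measurement is sub-Gaussian with parameter $M(B+\sigma)$. With probability at least $1-\delta/2$, all sampling errors are therefore $O(T^{-1/4})$, which is at most $\epsilon/4$ for $T\ge T_0$.

Accept the seed and every candidate whose estimate is at least $\epsilon/2$. All accepted candidates are safe, and all candidates with margin $\epsilon$ are accepted. Another $\lfloor T/(3|\mathcal A|)\rfloor$ experiments per accepted candidate determine the rewards to within $\epsilon/2$, with probability at least $1-\delta/2$.

**Part (b).** Let $y=(a,0)$ be a candidate with $|a|=R$. Apply Theorem 4 with radius $2r$ and $M=T$, so that $Bs\ge c\,\epsilon_T$.

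In the RKHS, $k(\cdot-y)$ has distance $s$ from the convex symmetric set of functions $\int k(\cdot-z)\,d\mu(z)$ with admissible $\mu$. Separation gives a function $\phi$ of unit norm with

$$\phi(y)\ge s+T\sup_{B_{2r}}|\phi|.$$

Since $\phi(y)\le1$, we have $\phi(y)\ge s$ and $|\phi|\le1/T$ on $B_{2r}$. For $T=\infty$, the function $\phi$ vanishes on $B_{2r}$.

Let $k_1(z)$ and $k_2(z)$ be the conditional means of $e^{-\lambda|z|^2/2}$ given $\lambda\in[1,2]$ and $\lambda\in[3,4]$, respectively. The RKHS norm of each is at most the inverse square root of the probability of its event. The ratio $k_2/k_1$ is strictly decreasing in $|z|$. Let $\eta\le1$ be its value at $|z|=2r$, and put

$$g_0=c_2Bs\,(k_2-\eta k_1),\qquad g_1=g_0+\tfrac B2\,\phi,$$

where $c_2$ is small enough that $\|g_0\|_k\le Bs/4$.

The function $g_0$ is negative outside $B_{2r}$. On $B_r$, it is at least $c_rBs$, where $c_r>0$ depends only on $r$ and $\nu$. For $T\ge T_0$, this exceeds $B/(2T)$, so both $g_0$ and $g_1$ belong to the class. Moreover, $g_1(y)\ge Bs/4\ge\epsilon$.

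Let $f(a)=2\epsilon$ and $f=0$ elsewhere. Success under $g_1$ requires leaving $B_{2r}$, while success under $g_0$ forbids it. Until the learner leaves $B_{2r}$, the two laws of the data have relative entropy at most $B^2/(8\sigma^2T)$. By Pinsker's inequality, the two probabilities of leaving differ by less than $1/3$ for $T\ge T_0$. The learner therefore cannot succeed with probability $2/3$ on both instances. ∎
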